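# Voluntary Coalitional FL: The Worst-Case Balance Attainable With GEMD-Based Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—In coalitional federated learning (FL), the server pays a coalition more when its group earth mover's distance (GEMD) is smaller. Under any such reward, a device refuses a coalition that is less balanced than its own data. We determine what these refusals cost in the worst case. Consider devices with equally many samples, $C\ge16$ labels, and coalitions of at most $l\ge C$ devices, and measure balance against the pooled data. A planner can reach weighted EMD $C/l$, and random grouping reaches $\sqrt{C/l}$ in expectation. When $\ln(l/C)\le\sqrt C$, we show that the best voluntary partition has worst-case weighted EMD $\Theta(\sqrt{C/l})$. If a fraction $\gamma$ of the devices may be left out, the rate becomes $\Theta(\min\{\sqrt{C/l},C/(\gamma l)\})$. One population gives the lower bound for every decreasing GEMD reward, sharing rule, and privacy sensitivity. For large populations we give bounds for all $l\ge C$, which agree up to constant factors and a constant rescaling of $C$. Finally, for large populations with all coalitions selected, a steep Euclidean reward makes every core stable partition match the planner's guarantee within a factor $2+\sqrt{\ln(l/C)}$.**

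***Index Terms*—Coalition formation, earth mover's distance, federated learning, individual rationality.**

## I. Introduction

### A. Background and Motivations

Zhang, Ma, Mao, and Chen [1] propose that FL devices with complementary labels train in coalitions. Their accuracy bound improves as the weighted EMD of the selected coalitions falls, so the server rewards a small GEMD. Each device bears a privacy loss that grows with its number of partners, which makes coalition size a scarce resource.

They use a linear reward and allow other decreasing functions in its place. All these rewards share one feature: a device that is more balanced than its coalition earns more alone. A planner could use such a device to dilute the bias of others, but the server cannot pay it to do so.

**Key Question 1:** *How balanced can coalitions of bounded size be if no device accepts a coalition less balanced than itself?*

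One refusal does little harm, since the departing device has a small bias. However, its departure shifts the distribution of the remaining devices, and the next best device may then refuse too. The server might interrupt this process by leaving some devices out.

**Key Question 2:** *How much of the lost balance can coalition selection recover?*

It is also unclear whether the loss comes from selfishness alone or from the distance that is rewarded.

**Key Question 3:** *Can the server obtain a smaller weighted EMD by paying for a different distance?*

### B. Contributions

All results assume equal sample counts, a population distribution equal to the pooled distribution, and a number of devices $K$ divisible by $l\ge C$.

- *Lower Bound for All GEMD-Based Rewards:* Under the selection rule of [1], every selected coalition of a Nash stable partition is at least as balanced as each of its members. For $C\ge16$, we construct populations in which this forces a large weighted EMD. The bound applies to the best stable partition with coalitions of at most $l$ devices, even if the reward is tailored to the population.
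- *Matching Upper Bound:* A greedy procedure attains the bound up to a constant when $\ln(l/C)\le\sqrt C$. For $K\ge l^2/C$ we also bound it beyond this range. With all devices included, the worst case is $o(\sqrt{C/l})$ exactly when $\ln(l/C)/\sqrt C\to\infty$.
- *Role of the Distance:* If $K\ge8l^3/C$ and all coalitions are selected, a sufficiently steep Euclidean reward gives weighted EMD at most $(2+\sqrt{\ln(l/C)})\,C/l$ at every core stable partition.

Section II reviews earlier work and Section III gives the model. Section IV answers the first two questions, Section V answers the third, and Section VI concludes. The appendices contain all proofs.

## II. Related Work

### A. Label-Balanced Grouping

Zhao et al. [2] introduce EMD as a measure of label skew in FL. Astraea [3] groups complementary clients, and Fed-CBS [4] samples clients using a quadratic imbalance measure. In discrepancy theory, Bárány and Doerr [5] split vectors of norm at most one into any number of classes with error linear in the dimension. Our planner benchmark is a result of this known type, and our rounding lemma uses the methods of [6], [7]. In these works, participants cannot refuse their group.

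### B. Efficiency of Stable Coalitions

Zhang et al. [1] study the existence and computation of stable partitions, and evaluate their balance by simulation. Donahue and Kleinberg [8] prove a constant price of anarchy in a mean-estimation model of FL. Hasan [9] studies clustered FL as a potential game with pairwise values. Farrell and Scotchmer [10] show that greedy extraction gives a core stable partition when all players rank coalitions alike, and we use their argument. For general games of that kind, the price of stability equals the number of players [11]. These results do not bound label heterogeneity in terms of $C$ and $l$.

Our lower bound is a geometric form of the unraveling described by Akerlof [12]. Its triangular system of vectors and functionals resembles those of James [13].

## III. Coalitional FL With Voluntary Participation

In this section, we state the game, extract a condition that stability forces, and give two benchmarks.

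### A. Data Heterogeneity

A *population* consists of $K$ devices with equally many samples and label distributions $p_1,\dots,p_K$ on $C$ labels. Its distribution is $p=\frac1K\sum_kp_k$. For a nonempty coalition $s$, define the bias and the GEMD by

$$b_s=\frac1{|s|}\sum_{k\in s}(p_k-p),\qquad \bar d_s=\|b_s\|_1\le2 .$$

Device $k$ has EMD $d_k=\bar d_{\{k\}}$ and score $c_k=1-d_k/2=\sum_i\min\{p_k(i),p(i)\}>0$. A family $X$ of disjoint coalitions has weighted EMD

$$D(X)=\frac{\sum_{s\in X}|s|\,\bar d_s}{\sum_{s\in X}|s|}.$$

Throughout, $l\ge C$ is an integer dividing $K$, and

$$Z=K/l,\qquad \kappa=l/C,\qquad \delta=1/(2\kappa).$$

### B. Payoffs and Selection

The server either selects all coalitions or selects $S$ coalitions minimizing $D$. Unselected devices get payoff zero. A device $k$ in a selected coalition $s$ gets

$$P_k=\sigma_k(s)R(\bar d_s)-(|s|-1)c_k\varepsilon-E_k. \tag{1}$$

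Here $R:[0,2]\to[0,\infty)$ is strictly decreasing, and the shares $\sigma_k(s)\ge0$ sum to one over $s$. The privacy sensitivity is $\varepsilon\ge0$, and $E_k$ is an energy cost. The game of [1] uses $R(d)=r(1-d/2)$ and the *proportional shares* $\sigma_k(s)=c_k/\sum_{j\in s}c_j$.

A partition is *individually rational* if no device strictly gains by leaving to be alone, after which the server selects again. Every Nash stable partition in the sense of [1, Definition 6] is individually rational.

### C. Voluntary Coalitions

**Definition 1 (Voluntary Coalition):** A coalition $s$ is *voluntary* if $\bar d_s\le d_k$ for all $k\in s$. For $\gamma\in[0,1)$, let $D^{\rm vol}(\gamma)$ be the minimum of $D(X)$ over families of disjoint voluntary coalitions of size at most $l$ that cover at least $(1-\gamma)K$ devices.

**Proposition 1:** In an individually rational partition, every selected coalition is voluntary.

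*Proof:* See Appendix A. □

The main step is to show that a device which leaves a less balanced selected coalition is still selected afterwards. Consequently, $D^{\rm vol}(\gamma)$ bounds from below every stable outcome that selects coalitions of size at most $l$ and leaves out at most $\gamma K$ devices. It does not depend on $R$, the shares, or $\varepsilon$.

### D. Benchmarks Without Incentives

**Lemma 1 (Rounding):** Let $y\in[0,1]^K$ have sum $l$, and let $q=\frac1l\sum_ky_k(p_k-p)$. There is a random $l$-element subset $s$ of the support of $y$ with

$$\mathbb E\,b_s=q,\qquad \mathbb E\|b_s-q\|_2^2\le\frac{C}{4l^2},\qquad \mathbb E\|b_s-q\|_1\le\delta .$$

**Proposition 2:** Every population has a partition into coalitions of size $l$ with $D\le C/l$. A uniformly random such partition has $\mathbb E D\le\sqrt{C/l}$. In some populations, every coalition of size at most $l$ has GEMD at least $(C-1)/(2l)$.

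*Proof:* See Appendix B for both statements. □

## IV. The Limit of GEMD-Based Rewards

In this section, we bound $D^{\rm vol}$ from both sides using the function

$$\Psi_n(\kappa,\gamma)=\min\left\{\left(\frac{2}{1+\kappa^{1/n}}\right)^{n},\ \frac{(2-\gamma^{1/n})^n}{\kappa}\right\}.$$

Equivalently,

$$\Psi_n=\frac{(1+\theta)^n}{\kappa},\qquad \theta=\min\left\{\tanh\frac{\ln\kappa}{2n},\ 1-\gamma^{1/n}\right\}. \tag{2}$$

Thus $\Psi_n$ is the planner's guarantee $1/\kappa$, amplified by $n$ successive rounds of refusal.

### A. Lower Bound

**Theorem 1:** Let $l\ge C\ge16$ and $\gamma\in[0,1)$. There are arbitrarily large populations with uniform $p$ such that

$$D^{\rm vol}(\gamma)\ge c_0\,\Psi_{\lfloor C/8\rfloor}(\kappa,\gamma),\qquad c_0=1/50000 .$$

*Proof:* See Appendix C. □

The construction has stages of devices with increasing EMD, together with *compensators* whose bias cancels that of all stages. The first stage would benefit from a few compensators, but so few cannot cover their own labels evenly. It therefore refuses them. Its share of their bias is left uncancelled, which makes the second stage refuse as well, and so on.

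### B. Greedy Coalition Formation

**Algorithm 1: Greedy Coalition Formation.**

*Input:* a population, the limit $l$, and a norm $\|\cdot\|$.

1. Among the unassigned devices, choose a nonempty set $s$ of size at most $l$ minimizing $\|b_s\|$.
2. Append $s$ to the partition, and repeat until every device is assigned.

Singletons are always candidates, so with the $\ell_1$ norm every output coalition is voluntary. We use the algorithm to describe stable outcomes and make no claim about its running time.

When all coalitions are selected, call a partition into sets of size at most $l$ *core stable* if no set of at most $l$ devices can all strictly gain by forming their own coalition.

**Proposition 3:** Suppose that all coalitions are selected, shares are proportional, and coalition $s$ is paid $\exp(M(3-\|b_s\|))$ for the $\ell_1$ or $\ell_2$ norm. For every population, every $\varepsilon$, and all sufficiently large $M$, core stable partitions exist, and each is an output of Algorithm 1 for that norm.

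*Proof:* See Appendix A. □

The linear reward does not suffice here. A mean of distributions is at most their coordinatewise maximum, so $1-\bar d_s/2\le\sum_{k\in s}c_k$. A proportional share of the linear reward therefore never exceeds the solo reward $rc_k$.

**Theorem 2:** Run Algorithm 1 with the $\ell_1$ norm. Let $X_\gamma$ be the shortest initial sequence of its coalitions covering at least $(1-\gamma)K$ devices. Then

$$D^{\rm vol}(\gamma)\le D(X_\gamma)\le\min\left\{2\sqrt{C/l},\ \frac{C}{\gamma l}\right\}, \tag{3}$$

where the second term is infinite for $\gamma=0$. If $K\ge l^2/C$, then also

$$D(X_\gamma)\le11\,\Psi_C(\kappa,\gamma). \tag{4}$$

*Proof:* See Appendix D. □

For $\gamma=0$, Proposition 3 realizes these bounds in the game. For $\gamma>0$, they refer to keeping the most balanced coalitions, which may differ from selecting a fixed number $S$.

### C. The Resulting Regimes

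**Corollary 1:** Let $l\ge C\ge16$, and let $D^*$ be the supremum of $D^{\rm vol}(\gamma)$ over populations with $K\ge l^2/C$.

1. If $\ln\kappa\le\sqrt C$, then $D^*=\Theta(\min\{\sqrt{C/l},\,C/(\gamma l)\})$, with absolute constants.
2. For $\gamma=0$, the ratio $D^*/\sqrt{C/l}$ tends to zero along a sequence of pairs $(C,l)$ if and only if $\ln\kappa/\sqrt C\to\infty$.
3. If $\gamma=0$ and $\ln\kappa\ge C$, then $c_0\,1.9^{\lfloor C/8\rfloor}\le D^*/(C/l)\le11\cdot2^C$.

*Proof:* See Appendix E. □

In the first regime, with every device included, guaranteeing weighted EMD $D$ requires coalitions of order $C/D^2$. A planner needs only $C/D$. Leaving devices out improves the order only once $\gamma$ exceeds $\sqrt{C/l}$, and recovering the planner's order requires leaving out a constant fraction. In the third regime the rate $1/l$ returns, with a factor exponential in $C$.

## V. Rewarding the Euclidean Distance

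We now keep weighted EMD as the objective, but pay for a small $\|b_s\|_2$.

**Theorem 3:** If $K\ge8l^3/C$, every partition produced by Algorithm 1 with the $\ell_2$ norm satisfies

$$D\le\frac Cl\left(2+\sqrt{\ln(l/C)}\right).$$

*Proof:* See Appendix F. □

By Proposition 3, this covers every core stable partition under a sufficiently steep Euclidean reward with all coalitions selected. It applies in particular to large populations from Theorem 1 with $\gamma=0$. On these, when $\kappa$ is large and $\ln\kappa\le\sqrt C$, paying for Euclidean distance gives a smaller weighted EMD than any GEMD reward of the form (1) with the same size limit.

## VI. Conclusion

We bounded the worst-case balance that GEMD-based rewards can support. Over a wide range of coalition sizes, the right to train alone turns the planner's rate $C/l$ into its square root. Selection mitigates this loss, and in large populations a Euclidean reward nearly removes it.

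These are scaling results with unoptimized constants, so they do not predict performance on a particular dataset. They do not cover unequal sample counts or coalition rewards that depend on size. Open problems include the exact base of the exponential in Corollary 1, the need for large $K$ in (4) and Theorem 3, and the need for the logarithm in Theorem 3.

## Appendix A: Proofs of Propositions 1 and 3

*Proposition 1.* Suppose that a selected coalition $s$ of a partition $\Pi$ has a member with $d_k<\bar d_s$. If $k$ leaves and is selected, it earns $R(d_k)-E_k>P_k$. It remains to show that $\{k\}$ is selected when the server chooses $S$ coalitions.

Put $s'=s\setminus\{k\}$. The triangle inequality $|s|\bar d_s\le d_k+|s'|\bar d_{s'}$ gives $\bar d_{s'}>\bar d_s$. Let $X'$ be an optimal selection after the departure, and let $u=D(X')$. As in [1], give each coalition $a$ the key $\phi(a)=|a|(\bar d_a-u)$. Any $S$ coalitions of the new partition have nonnegative total key, and $X'$ has total key zero. Hence $X'$ consists of $S$ smallest keys.

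Suppose $\{k\}\notin X'$. Then $\phi(\{k\})\ge\max_{X'}\phi\ge0$, so both $\phi(s)$ and $\phi(s')$ exceed $\phi(\{k\})$. Thus $X'\subseteq\Pi\setminus\{s\}$ consists of $S$ smallest keys of $\Pi$, all strictly below $\phi(s)$. Every $S$-element subfamily of $\Pi$ containing $s$ then has positive total key, hence weighted EMD above $D(X')$. This contradicts the selection of $s$. □

*Proposition 3.* We have $P_k=c_k\Phi(s)-E_k$, where

$$\Phi(s)=\frac{\exp(M(3-\|b_s\|))}{\sum_{j\in s}c_j}-(|s|-1)\varepsilon .$$

Following [10], repeatedly extract a set of size at most $l$ maximizing $\Phi$. In any deviating set, a member that was extracted first cannot gain, so the resulting partition is core stable.

There are finitely many coalitions. For large $M$, therefore, $\|b_s\|<\|b_{s'}\|$ implies $\Phi(s)>\Phi(s')$. List a core stable partition by increasing $\|b_s\|$. If some coalition were not a minimizer in Step 1, all members of a minimizer would gain by deviating. □

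## Appendix B: Proofs of Lemma 1 and Proposition 2

*Lemma 1.* Let $A$ be the support of $y$. Replace $y$ by a vertex of

$$\Big\{y'\in[0,1]^A:\ \sum_ky'_kp_k=\sum_ky_kp_k\Big\}.$$

This vertex has at most $C$ fractional coordinates, and its coordinates still sum to $l$.

While fractional coordinates remain, there are at least two, say $j$ and $k$. Move to one of the two endpoints in $[0,1]^2$ of the line $(y_j+\xi,y_k-\xi)$, with probabilities giving $\mathbb E\xi=0$. Each step makes another coordinate integral. It preserves all means and does not increase the expected product of any two distinct coordinates.

The final indicators $Y_k$ thus have means $y_k$ and nonpositive covariances. Since $\langle p_j,p_k\rangle\ge0$ and $\|p_k\|_2\le1$,

$$\mathbb E\Big\|\sum_k(Y_k-y_k)p_k\Big\|_2^2\le\sum_k\operatorname{Var}Y_k\le C/4 .$$

The last claim follows from $\|\cdot\|_1\le\sqrt C\|\cdot\|_2$ and Jensen's inequality. □

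*Proposition 2.* Before step $z$, let $q_z$ be the mean bias of the unassigned devices, so $q_1=0$. Lemma 1 with equal weights gives a coalition of size $l$ with bias $q_z+\eta_z$, where $\|\eta_z\|_1\le\delta$. For $z<Z$, removing it gives $q_{z+1}=q_z-\eta_z/(Z-z)$. Hence $\sum_z\|q_z\|_1\le Z\delta$, and $D\le2\delta=C/l$.

In a random coalition, the frequency of label $i$ has mean $p(i)$ and variance at most $p(i)/l$. So $\mathbb ED\le\sum_i\sqrt{p(i)/l}\le\sqrt{C/l}$.

For the last claim, give each device a single label, and let each of the first $C-1$ labels be held by a fraction $1/(2l)$ of the devices. In a coalition of size at most $l$, each such frequency is either zero or at least $1/l$. □

## Appendix C: Proof of Theorem 1

Let $n=\lfloor C/8\rfloor$, take $\theta$ from (2), and put $T=\lfloor(1-\theta)^{-n}\rfloor$. Since $\big(\frac{1+\theta}{1-\theta}\big)^n\le\kappa$ and $(1-\theta)^n\ge\gamma$,

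$$T\le1/\Psi_n\le\kappa,\qquad \gamma T\le1. \tag{5}$$

*Step 1: Stage sizes.* Set $t_0=1$ and $t_i=\min\{\lceil t_{i-1}/(1-\theta)\rceil,T\}$, stopping at the first index $N$ with $t_N=T$. Then $0\le N\le n$. For $1\le i\le N$,

$$t_i\ge i+1,\qquad t_i\ge(1-\theta)^{-(i-1)},\qquad x_i:=\frac{t_{i-1}}{t_i}\ge(1-\theta)\Big(1-\frac1{t_i}\Big).$$

Let $G=\prod_{i=1}^N(2-x_i)\ge1$. We claim that

$$G\ge(1+\theta)^n/30. \tag{6}$$

Put $\lambda=\frac{1-\theta}{1+\theta}\ge1-2\theta$. For $t>0$, Bernoulli's inequality gives $1+\lambda/t\ge(1+1/t)^\lambda\ge(1+1/t)e^{-2\theta/t}$. Since $x(2-x)$ increases on $[0,1]$,

$$x_i(2-x_i)\ge(1-\theta^2)\Big(1-\frac1{t_i}\Big)\Big(1+\frac\lambda{t_i}\Big)\ge(1-\theta^2)\Big(1-\frac1{t_i^2}\Big)e^{-2\theta/t_i}.$$

The two lower bounds on $t_i$ give $\prod_i(1-t_i^{-2})\ge\frac12$ and $\sum_i\theta/t_i\le1$. Also $\prod_ix_i=1/T$ and $T\ge\frac12(1-\theta)^{-n}$. Multiplying over $i$ gives $G\ge(1+\theta)^n/(4e^2)$, which proves (6).

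Define $T_j=t_{N+1-j}$ for $1\le j\le N+1$, and $T_0=3T+1$. For $0\le j\le N$, let $m_j=T_j-T_{j+1}\ge1$. In particular, $m_0=2T+1$.

*Step 2: Stage EMDs.* Put

$$r_0=\min\Big\{\frac1{101\kappa},\frac1{24TG}\Big\},\qquad V_0=2Tr_0 .$$

For $1\le j\le N$, put $r_j=V_{j-1}/T_j$ and $V_j=V_{j-1}+m_jr_j$. Then $r_0<r_1<\dots<r_N$, and

$$\sum_{i<j}m_ir_i=T_jr_j+r_0\qquad(1\le j\le N). \tag{7}$$

Since $V_j=(2-T_{j+1}/T_j)V_{j-1}$,

$$V:=\sum_{j=0}^Nm_jr_j=(2TG+1)r_0\le\tfrac18 .$$

By (5) and (6), $r_0G\ge\Psi_n/3030$.

*Step 3: The population.* Let $p$ be uniform and $h=\lfloor C/4\rfloor\ge C/5$. Reserve $h$ *special* labels, with point masses $\chi_1,\dots,\chi_h$. Reserve $h$ further labels, and let $\chi_0$ be uniform on them. Set $\alpha=T_0/(4l)$, so that $h\alpha\le1$ by (5), and let

$$\pi=\alpha(\chi_1+\dots+\chi_h)+(1-h\alpha)\chi_0 .$$

Every entry of $\pi$ is at most $1/h$.

For each $0\le j\le N$, take two fresh sets of $\lceil Cm_jr_j/2\rceil$ labels. This uses at most $CV+2(n+1)\le C/2$ labels, which are available. Let $u_j$ be half the difference of the uniform distributions on the two sets. The vectors $u_j$ have disjoint supports and coordinate sum zero, and they satisfy $\|u_j\|_1=1$ and $m_jr_j\|u_j\|_\infty\le1/C$.

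Let $L$ be any positive multiple of $4l$. The population has $K=T_0L$ devices:

- For each $0\le j\le N$, there are $m_jL$ devices of *stage $j$*, with distribution $p+r_ju_j$.
- There are $L$ *compensators*, with distributions $p-\sum_jm_jr_ju_j+\frac hC(\chi_i-\pi)$. Each index $i\ge1$ is used by $\alpha L$ of them, and the rest use $i=0$.

The bounds on the entries show that these are probability distributions. They are rational, so they can be realized with equal sample counts, and their mean is $p$.

*Step 4: Mixed coalitions are not voluntary.* Let $s$ have size $m\le l$ and contain $v$ compensators. Suppose that its lowest stage is $j$ and that some member is not of stage $j$. We show that $\bar d_s>r_j$, the EMD of a stage-$j$ device.

If $v=0$, then $\bar d_s$ is the average of the members' EMDs, and the claim holds. Assume $v\ge1$, and define

$$f=-\sum_{i<j}\operatorname{sign}(u_i)+\sum_{i\ge j}\frac{r_j}{r_i}\operatorname{sign}(u_i),\qquad\|f\|_\infty\le1 .$$

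Every device of a stage $i\ge j$ has $\langle f,p_k-p\rangle=r_j$. For a compensator, this inner product is $\sum_{i<j}m_ir_i-(T_j-1)r_j$.

If $j\ge1$, the compensator's value equals $r_j+r_0$ by (7). Hence $\bar d_s\ge\langle f,b_s\rangle>r_j$.

If $j=0$, then $\langle f,mb_s\rangle=r_0(m-T_0v)$. The labels supporting the vectors $u_i$ therefore contribute at least $r_0|m-T_0v|$ to $m\bar d_s$. When $T_0v>2l$, this exceeds $r_0m$.

Otherwise $\alpha v\le\frac12$. On a special label, the entry of $mb_s$ is $\frac hC(z-\alpha v)$ for some integer $z$, so its absolute value is at least $\frac hC\alpha v$. The special labels together contribute at least

$$\frac{h^2\alpha v}{C}\ge\frac{T_0v}{100\kappa}>r_0T_0v .$$

Adding the two contributions gives $m\bar d_s>r_0m$.

*Step 5: Counting.* By Step 4, a voluntary coalition of size at most $l$ either lies within one stage $j$ or contains only compensators. Its GEMD is $r_j$ in the first case and at least $V$ in the second.

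Divide the devices into $T_0$ batches of size $L$, ordered by stage with the compensators last. Let $\rho_1\le\dots\le\rho_{T_0}=V$ be the corresponding lower bounds on GEMD. Their sum is $2V$. Each term after the first is at most the sum of its predecessors, so each partial sum is at most twice the previous one.

By (5), at most $\gamma T_0L\le4L$ devices are left out. With $z=\max\{T_0-4,1\}$, the weighted EMD of the covered devices is therefore at least

$$\frac{\rho_1+\dots+\rho_z}{z}\ge\frac{2V}{16T_0}\ge\frac{r_0G}{16}\ge c_0\Psi_n .\qquad\square$$

## Appendix D: Proof of Theorem 2

Number the devices in order of assignment. Let $\hat b_k$ and $\hat d_k$ be the bias and GEMD of the coalition containing $k$. Then $\sum_k\hat b_k=0$. Later coalitions were candidates at earlier steps, so $\hat d_k$ is nondecreasing and $D(X_\gamma)\le D(X_0)$. Write $W_k=\hat d_1+\dots+\hat d_k$.

*Step 1: Proof of (3).* We claim that

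$$\hat d_k\le\delta+\frac{W_{k-1}}{K-k+1}. \tag{8}$$

The right side increases with $k$, so we may assume that $k$ is first in its coalition. The unassigned devices then have mean bias $-\sum_{j<k}\hat b_j/(K-k+1)$. If at most $l$ remain, they form a candidate set. Otherwise Lemma 1 with equal weights gives a candidate within $\delta$ of that mean. This proves (8).

By (8), $(K-k+1)W_k\le(K-k+2)W_{k-1}+\delta K$. Hence

$$W_k\le\frac{k\delta K}{K-k+1}. \tag{9}$$

Choose $k$ with $K-k+1=\lceil K\sqrt{\delta/2}\rceil$. Then $W_K\le W_k+2(K-k)\le2K\sqrt{2\delta}$, which is the first bound.

Now let the last coalition of $X_\gamma$ begin at device $k$ and have size $m$, so that $k-1<(1-\gamma)K$. Since $m\le K-k+1$, inequality (8) gives

$$D(X_\gamma)\le\frac{2W_{k-1}+\delta m}{k-1+m}. \tag{10}$$

For $\gamma>0$, (9) gives $W_{k-1}\le(k-1)\delta/\gamma$. Thus $D(X_\gamma)\le2\delta/\gamma$, which is the second bound.

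*Step 2: A convex hull inequality.* Divide the ordered devices into $Z$ consecutive blocks of size $l$. Let $B_t$ and $a_t$ be the averages of $\hat b_k$ and $\hat d_k$ over block $t$. Put $a_0=0$ and $g_t=a_t-a_{t-1}\ge0$. Then $\sum_tB_t=0$, $\|B_t\|_1\le a_t$, and $\sum_tg_t\le2$. We claim that

$$a_{t-1}\le\delta+\|q\|_1\quad\text{for all }q\in Q_t:=\operatorname{conv}\{B_t,\dots,B_Z\}. \tag{11}$$

Write $q=\sum_{u\ge t}\lambda_uB_u$. Give each device in block $u\ge t$ weight $\lambda_u$, give earlier devices weight zero, and then average the weights within each coalition. The resulting $y\in[0,1]^K$ has sum $l$ and satisfies $\frac1l\sum_ky_k(p_k-p)=q$.

Let $s^*$ be the coalition containing the first device of block $t$. All devices in the support of $y$ were unassigned when $s^*$ was chosen. Lemma 1 now gives $a_{t-1}\le\bar d_{s^*}\le\delta+\|q\|_1$.

*Step 3: Reduction to $C$ blocks.* For $\tau\in[0,1)$, define

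$$w(\tau)=\int_0^{1-\tau}\hat d_{\lceil Kx\rceil}\,dx,\qquad \Gamma=\Gamma(\tau)=(2-\tau^{1/C})^C .$$

Let $\nu_t$ be the length of $[\frac{t-1}Z,\frac tZ]\cap[0,1-\tau]$, and let $t^*$ be the last index with $\nu_t>0$. Monotonicity gives $w(\tau)\le\sum_t\nu_ta_t$.

Maximize $\sum_t\mu_t(a_t-\Gamma g_t)$ over vectors $\mu\ge0$ supported on $\{1,\dots,t^*\}$, subject to

$$\sum_t\mu_t(B_t+p)=\sum_t\nu_t(B_t+p).$$

These $C$ equations imply $\sum_t\mu_t=1-\tau$, and $\nu$ is feasible. So there is an optimal vertex $\mu$, whose support $t_1<\dots<t_J$ has size $J\le C$. Put

$$\tau_j=\tau+\sum_{i\ge j}\mu_{t_i},\qquad A_j=\sum_{i\le j}\mu_{t_i}a_{t_i}.$$

Consider the weights $\mu_{t_i}$ for $i\ge j$, together with the leftover weights $1/Z-\nu_t$. They have total $\tau_j$ and are supported on indices at least $t_j$. Their barycenter is $-\tau_j^{-1}\sum_{i<j}\mu_{t_i}B_{t_i}$, which therefore lies in $Q_{t_j}$. By (11), $a_{t_j}\le\delta+g_{t_j}+A_{j-1}/\tau_j$. Hence

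$$A_j\le\Big(2-\frac{\tau_{j+1}}{\tau_j}\Big)A_{j-1}+\mu_{t_j}(\delta+g_{t_j}).$$

The ratios $\tau_{j+1}/\tau_j$ lie in $[0,1]$ and have product $\tau$. Pad them with ones to obtain $C$ ratios. Two applications of the arithmetic–geometric mean inequality give $\prod_j(2-\tau_{j+1}/\tau_j)\le\Gamma$. Every factor is at least one, so $A_J\le\Gamma\sum_t\mu_t(\delta+g_t)$.

The optimal value is thus at most $\Gamma\delta$. Evaluating the objective at $\nu$ and using $Z\ge\kappa$, we obtain

$$w(\tau)\le\Gamma(\tau)\Big(\delta+\frac2Z\Big)\le\frac{5\,\Gamma(\tau)}{2\kappa}. \tag{12}$$

*Step 4: Proof of (4).* If $\kappa=1$, then $\Psi_C=1$ and the claim is trivial. Otherwise take $\tau=(2/(1+\kappa^{1/C}))^C$, for which $\Gamma(\tau)=\kappa\tau$. By (12), $D(X_\gamma)\le w(\tau)+2\tau\le4.5\,\tau$.

If $\gamma\le\frac12$, then (10) and (12) give $D(X_\gamma)\le4w(\gamma)+\delta\le11\,\Gamma(\gamma)/\kappa$. If $\gamma>\frac12$, then (3) gives $D(X_\gamma)\le2/\kappa\le2\Gamma(\gamma)/\kappa$. This covers both terms of $\Psi_C$. □

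## Appendix E: Proof of Corollary 1

Theorems 1 and 2 give $c_0\Psi_n\le D^*\le11\Psi_C$, where $n=\lfloor C/8\rfloor\ge C/12$.

For part 1, the inequality $\cosh x\le e^{x^2/2}$ and (2) give $(1-\theta^2)^n\ge e^{-(\ln\kappa)^2/(4n)}\ge e^{-3}$. Depending on which term defines $\theta$, either $\Psi_n^2=(1-\theta^2)^n/\kappa$ or $\Psi_n=(1-\theta^2)^n/(\gamma\kappa)$. The lower bound therefore matches (3).

For parts 2 and 3, use the identity

$$\Psi_m(\kappa,0)=\kappa^{-1/2}\Big(\cosh\frac{\ln\kappa}{2m}\Big)^{-m}=\frac1\kappa\Big(\frac2{1+\kappa^{-1/m}}\Big)^m$$

with $m=n$ and $m=C$. Part 2 follows from the first expression, since $\ln\cosh x=\Theta(\min\{x^2,x\})$ for $x\ge0$. Part 3 follows from the second, since there $\kappa^{-1/n}\le e^{-8}$. □

## Appendix F: Proof of Theorem 3

Define $\hat b_k$, the blocks, $B_t$, and $Q_t$ as in Appendix D. Now let $a_t$ be the root mean square of $\|\hat b_k\|_2$ over block $t$, with $a_0=0$. Put $g_t=a_t^2-a_{t-1}^2\ge0$ and $\zeta=C/(4l^2)$. Then $\sum_tg_t\le2\le Z\zeta$.

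Let $q_t$ be the point of $Q_t$ with the smallest Euclidean norm. The argument for (11), using the mean and variance statements of Lemma 1, gives

$$a_t^2\le\|q_t\|_2^2+\zeta+g_t. \tag{13}$$

Every $x\in Q_t$ satisfies $\langle x,q_t\rangle\ge\|q_t\|_2^2$. Taking $x=B_t$ and using $\|B_t\|_2\le a_t$ yields

$$\|B_t-q_t\|_2^2\le\|B_t\|_2^2-\|q_t\|_2^2\le\zeta+g_t .$$

Next take $x=q_u$ for $u>t$, and write $\omega_t=2(Z-t)+1$. Since $\sum_tB_t=0$,

$$\sum_t\omega_t\|q_t\|_2^2\le\Big\|\sum_tq_t\Big\|_2^2=\Big\|\sum_t(q_t-B_t)\Big\|_2^2\le Z\sum_t(\zeta+g_t)\le2Z^2\zeta .$$

We have $\sum_t\omega_t=Z^2$ and $\omega_t\le2Z$, so (13) gives $\sum_t\omega_ta_t^2\le5Z^2\zeta$.

Define $a(x)=a_t$ for $x\in(\frac{Z-t}Z,\frac{Z-t+1}Z]$. The last bound says that $\int_0^1x\,a(x)^2dx\le5\zeta/2$. The average GEMD over block $t$ is at most $\min\{2,\sqrt C\,a_t\}$. By the Cauchy–Schwarz inequality,

$$D\le\frac2\kappa+\sqrt C\int_{1/\kappa}^1a(x)\,dx\le\frac2\kappa+\sqrt{\tfrac52C\zeta\ln\kappa}\le\frac{2+\sqrt{\ln\kappa}}{\kappa}.\qquad\square$$

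## References

[1] N. Zhang, Q. Ma, W. Mao, and X. Chen, "Coalitional FL: Coalition formation and selection in federated learning with heterogeneous data," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3375325.

[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," 2018, *arXiv:1806.00582*.

[3] M. Duan et al., "Astraea: Self-balancing federated learning for improving classification accuracy of mobile deep learning applications," in *Proc. IEEE Int. Conf. Comput. Des.*, 2019.

[4] J. Zhang et al., "Fed-CBS: A heterogeneity-aware client sampling mechanism for federated learning via class-imbalance reduction," 2022, *arXiv:2209.15245*.

[5] I. Bárány and B. Doerr, "Balanced partitions of vector sequences," 2004, *arXiv:math/0405335*.

[6] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

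[7] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2001.

[8] K. Donahue and J. Kleinberg, "Optimality and stability in federated learning: A game-theoretic approach," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[9] C. Hasan, "Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach," 2026, *arXiv:2607.26788*.

[10] J. Farrell and S. Scotchmer, "Partnerships," *Quart. J. Econ.*, vol. 103, 1988.

[11] B. Caskurlu and F. E. Kizilkaya, "On hedonic games with common ranking property," 2022, *arXiv:2205.11939*.

[12] G. A. Akerlof, "The market for 'lemons': Quality uncertainty and the market mechanism," *Quart. J. Econ.*, vol. 84, 1970.

[13] R. C. James, "Weak compactness and reflexivity," *Israel J. Math.*, vol. 2, 1964.
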